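\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\textbf{\textsc{On the Optimal Preconditioner for the AOR Iterative Method for M-Matrices}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\bf Abstract}
\end{center}

Let $A=I-L-U$ be a nonsingular M-matrix, and consider the preconditioners with unit diagonal and off-diagonal entries $-\alpha_{ij}a_{ij}$, $0\le\alpha_{ij}\le1$, for the AOR method with $0\le\gamma\le1$ and $0<\omega\le1$. A theorem of Salkuyeh, Hasani and Beik states that $I+L+U$ is at least as good as every member of this class that satisfies a sign condition. We show that this theorem is false and replace it by results that need no such condition. We characterize the members that minimize the spectral radius, show that one of them has all $\alpha_{ij}\in\{0,1\}$, and compute it in polynomial time for rational data. With $\delta=\max_i\sum_{k\ne i}a_{ik}a_{ki}$, the gap $1-\rho$ obtained with $I+L+U$ is at least $(1-\gamma)(1-\delta)$ times the optimal gap, and at least $(1-\delta)/12$ times the optimal gap if $A$ is symmetric. Both factors are sharp up to absolute constants. Finally, we find the exact asymptotics of the optimal gap for lexicographically ordered difference schemes with a constant symmetric limiting stencil. For the standard five-point scheme, $I+L+U$ is asymptotically optimal if and only if $\gamma\le10/11$.

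\bigskip
\noindent\textit{AMS Subject Classification:} 65F10, 65F08, 15B48.\\
\noindent\textit{Keywords:} Linear system of equations, Optimal preconditioner, AOR iterative method, M-matrix, Comparison result.

\section{Introduction}

Let $A=(a_{ij})\in\mathbb{R}^{n\times n}$, $n\ge2$, be a nonsingular M-matrix, and suppose that the system
\[
Ax=b
\]
has been scaled so that $a_{ii}=1$ for all $i$. Write
\[
A=I-B,\qquad B=(b_{ij})=L+U,
\]
with $L$ strictly lower and $U$ strictly upper triangular. A common way to speed up a stationary iteration is to run it on $PAx=Pb$. We study the class $\PP$ of preconditioners
\begin{equation}\label{class}
P=I+C,\qquad c_{ii}=0,\qquad c_{ij}=\alpha_{ij}b_{ij},\quad 0\le\alpha_{ij}\le1\quad(i\ne j).
\end{equation}
Let $PA=D_P-L_P-U_P$ be the decomposition into diagonal, strictly lower and strictly upper triangular parts. The accelerated overrelaxation (AOR) method of Hadjidimos \cite{Had} for the preconditioned system has the iteration matrix
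\[
\LL_{\gamma,\omega}(P)=(D_P-\gamma L_P)^{-1}\bigl[(1-\omega)D_P+(\omega-\gamma)L_P+\omega U_P\bigr].
\]
Throughout, $0\le\gamma\le1$ and $0<\omega\le1$ are fixed, and $\rho(\cdot)$ is the spectral radius. We put
\[
\varrho(P)=\rho(\LL_{\gamma,\omega}(P)),\qquad \varrho_*=\inf_{P\in\PP}\varrho(P),
\]
and we call $P$ \emph{optimal} if $\varrho(P)=\varrho_*$.

The class $\PP$ contains many preconditioners in use, such as that of Gunawardena, Jain and Snyder \cite{GJS}. Wang and Song \cite{WS} proved that $\varrho(P)\le\varrho(I)$ on $\PP$. Song \cite{Song} later gave strict and Stein--Rosenberg type comparisons with the unpreconditioned method that cover much of the literature. Less is known about comparisons within $\PP$. Noutsos and Tzoumas \cite{NT} studied which entries to eliminate in each row, and Wang, Zhang and Tan \cite{WZT} proposed
\[
\hat P=I+L+U .
\]
The closest earlier work is by Salkuyeh, Hasani and Beik \cite{SHB}. Their main result, Theorem~2.3, asserts for $\gamma\le\omega$ that $\varrho(\hat P)\le\varrho(P)$ whenever
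\begin{equation}\label{old}
\sum_{k\ne i}(\alpha_{ik}-1)a_{ik}a_{kj}\le0\qquad\text{for all } j<i \text{ with } a_{ij}\ne0 .
\end{equation}
They conclude that $\hat P$ is the best member of $\PP$ and support this by experiments with five-point schemes.

That theorem cannot be strengthened as it stands, because it is false. It fails for a symmetric matrix of order three and all values of $\gamma$ and $\omega$ (Theorem~\ref{counter}). In this paper we solve the underlying optimization problem and determine how much of the claim about $\hat P$ is true. None of our results assumes \eqref{old}. Put
\[
\mu=\rho(B),\qquad \delta=\max_i\sum_{k}b_{ik}b_{ki}.
\]
Since $\delta$ is a diagonal entry of $B^2\ge0$, we have $\delta\le\mu^2<1$.

First, we give a necessary and sufficient condition for optimality. Some optimal preconditioner has all $\alpha_{ij}\in\{0,1\}$, and for rational data it can be found exactly in polynomial time (Theorem~\ref{optimal}).

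Second, we prove for all $P\in\PP$ that
\[
1-\varrho(\hat P)\ge(1-\gamma)(1-\delta)\bigl(1-\varrho(P)\bigr),
\]
and that $1-\gamma$ may be replaced by $1/12$ when $A$ is symmetric (Theorem~\ref{compare}). Both bounds are sharp up to absolute constants, even under \eqref{old} (Theorem~\ref{sharp}). Thus, for the Gauss--Seidel method and fixed $\delta$, the loss caused by using $\hat P$ is unbounded in general, but is bounded on symmetric matrices, whatever their size and ordering.

Third, we compute the limit of $(1-\varrho_*)/(1-\mu)$ for lexicographically ordered difference schemes with a constant symmetric limiting stencil and $\mu\to1$ (Theorem~\ref{grid}). For the test problems of \cite{SHB}, $\hat P$ is asymptotically optimal exactly when $\gamma\le10/11$. For larger $\gamma$, an explicit sparser preconditioner is asymptotically optimal (Corollary~\ref{five}).

Several of our tools come from elsewhere. The proof of Theorem~\ref{optimal} adapts the row-by-row improvement used to optimize the Perron root over matrices with independently chosen rows \cite{HM,NP,CP}. Lemma~\ref{entropy} is a classical variational formula. Fine-mesh asymptotics for a fixed splitting go back to \cite{Gar,PS}; here we also need estimates that are uniform over all the parameters $\alpha_{ij}$.

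We now fix notation and recall what is needed. We write $X\ge0$ and $X\gg0$ when all entries of $X$ are nonnegative and positive, respectively, and $\one$ is a vector of ones. A \emph{Perron vector} of $X\ge0$ is a nonzero vector $z\ge0$ with $Xz=\rho(X)z$.

\begin{definition}
A \emph{Z-matrix} is a real square matrix with nonpositive off-diagonal entries. It is an \emph{M-matrix} if it has a nonnegative inverse.
\end{definition}

\begin{definition}
A preconditioner $P\in\PP$ is \emph{extreme} if it has the form \eqref{class} with all $\alpha_{ij}\in\{0,1\}$.
\end{definition}

\begin{definition}
Consider a finite directed graph, with loops and parallel arcs allowed, in which the arc $m$ leads from $m^-$ to $m^+$. A \emph{flow} is a probability vector $(f_m)$ on the arcs such that
\[
f(i):=\sum_{m^-=i}f_m=\sum_{m^+=i}f_m\quad\text{for every vertex } i .
\]
Positive weights $h=(h_m)$ \emph{generate} the matrix whose $(i,j)$ entry is the total weight of the arcs from $i$ to $j$. We put
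\[
J(f,h)=\sum_{f_m>0}f_m\log\frac{h_mf(m^-)}{f_m}.
\]
\end{definition}

For every flow $f$ and every $x\gg0$ we have
\begin{equation}\label{tele}
\sum_m f_m\log(x_{m^+}/x_{m^-})=0 .
\end{equation}

\begin{lemma}[{\cite[Chapters 6 and 7]{BP}}]\label{mm}
For a Z-matrix $K$ the following are equivalent: $K$ is an M-matrix; $K^T$ is an M-matrix; $Kx\gg0$ for some $x\gg0$; all principal minors of $K$ are positive. If $K=M-N$ with an M-matrix $M$ and $N\ge0$, they are also equivalent to $\rho(M^{-1}N)<1$.
\end{lemma}

\begin{lemma}[see \cite{DV,Fr}]\label{entropy}
If $h$ generates $H$, then $J(f,h)\le\log\rho(H)$ for every flow $f$. If $\rho(H)>0$, equality holds for some flow.
\end{lemma}

\begin{proof}
For $\tau>\rho(H)$, the vector $x=(\tau I-H)^{-1}\one\gg0$ satisfies $Hx\le\tau x$. By \eqref{tele} and Jensen's inequality,
\[
J(f,h)\le\log\sum_i f(i)\frac{(Hx)_i}{x_i}\le\log\tau .
\]
For equality, take an irreducible principal submatrix of $H$ with spectral radius $\rho(H)$. Let $x$ and $y$ be its right and left Perron vectors, with $y^Tx=1$. Put $f_m=y_{m^-}h_mx_{m^+}/\rho(H)$ on its arcs and $f_m=0$ elsewhere. This is a flow with $f(i)=y_ix_i$, and \eqref{tele} gives $J(f,h)=\log\rho(H)$.
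\end{proof}

\begin{lemma}[Pinsker's inequality, see \cite{CT}]\label{pinsker}
Probability vectors $p$ and $q\gg0$ satisfy $\|p-q\|_1^2\le2\sum_ip_i\log(p_i/q_i)$.
\end{lemma}

The results are proved in Section~2. Section~3 works out the smallest counterexample and tests the asymptotic formula against published spectral radii. Section~4 contains concluding remarks.

\section{Main results}

For $P=I+C\in\PP$ we have
\begin{equation}\label{PA}
PA=I-(B-C+CB),\qquad B-C+CB\ge0 .
\end{equation}
If $x\gg0$ and $Ax\gg0$, then $PAx\gg0$. Hence $PA$ is an M-matrix, and $(1-\delta)I\le D_P\le I$. Moreover, $\LL_{\gamma,1}(P)\ge0$ and $\LL_{\gamma,\omega}(P)=(1-\omega)I+\omega\LL_{\gamma,1}(P)$. With $r(P)=\rho(\LL_{\gamma,1}(P))$, this gives
\[
1-\varrho(P)=\omega\bigl(1-r(P)\bigr).
\]
It therefore suffices to study $r(P)$ and $r_*=\inf_{\PP}r(P)$. For $0\le\lambda\le1$ define
\[
\sigma=1-\gamma+\gamma\lambda\in[\lambda,1],\qquad K_P(\lambda)=\lambda D_P-\sigma L_P-U_P .
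\]
For $\lambda>0$ let $H_P(\lambda)=I-K_P(\lambda)/\lambda$, which is nonnegative.

\begin{lemma}\label{pencil}
Let $P\in\PP$ and $0\le\lambda\le1$.
\begin{itemize}
\item[(a)] $r(P)<\lambda$ if and only if $K_P(\lambda)$ is an M-matrix. For $\lambda>0$ this is equivalent to $\rho(H_P(\lambda))<1$. In particular, $r(P)<1$.
\item[(b)] If $K_P(\lambda)z\le0$ for some nonzero $z\ge0$, then $r(P)\ge\lambda$.
\item[(c)] If $\lambda=r(P)>0$, then $\rho(H_P(\lambda))=1$, and the Perron vectors of $\LL_{\gamma,\omega}(P)$ are the nonzero solutions $z\ge0$ of $K_P(\lambda)z=0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{split}
K_P(\lambda)=\lambda(D_P-\gamma L_P)-\bigl[(1-\gamma)L_P+U_P\bigr].
\end{equation}
For $\lambda>0$, part (a) follows from Lemma~\ref{mm}. For $\lambda=0$ both conditions are false. If $K_P(\lambda)$ were an M-matrix in (b), we would get $z\le0$. Part (c) follows from (a), the continuity of the spectral radius, and \eqref{split}.
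\end{proof}

We begin by showing that the inequality of \cite[Theorem~2.3]{SHB} is reversed for $P=I+L$ in every red--black ordering.

\begin{theorem}\label{counter}
The preconditioner $I+L$ always satisfies \eqref{old}. If the M-matrix $A$ has the form $\left(\begin{smallmatrix}I&-F\\-G&I\end{smallmatrix}\right)$, then
\begin{equation}\label{max}
\varrho(\hat P)=\max\{\varrho(I+L),\varrho(I+U)\}.
\end{equation}
In particular, for
\begin{equation}\label{three}
A=\begin{pmatrix}1&0&-a\\0&1&-a\\-a&-a&1\end{pmatrix},\qquad 0<a<\frac1{\sqrt2},
\end{equation}
we have $r(I+L)=0$ and $r(\hat P)\ge a^4/(1-a^2)^2$, so that $\varrho(I+L)<\varrho(\hat P)$.
\end{theorem}

\begin{proof}
For $I+L$, the term $k=j$ in \eqref{old} vanishes and the other terms are nonpositive. The products $(I+L)A$, $(I+U)A$ and $\hat PA$ are
\[
\begin{pmatrix}I&-F\\0&I-GF\end{pmatrix},\qquad
\begin{pmatrix}I-FG&0\\-G&I\end{pmatrix},\qquad
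\begin{pmatrix}I-FG&0\\0&I-GF\end{pmatrix}.
\]
A block triangular Z-matrix is an M-matrix exactly when its diagonal blocks are. So, for $\lambda>0$, $K_{\hat P}(\lambda)$ is an M-matrix exactly when $K_{I+L}(\lambda)$ and $K_{I+U}(\lambda)$ both are. This proves \eqref{max}.

For \eqref{three}, the matrix $(I+L)A$ is triangular, so $r(I+L)=0$. The leading principal minor of order two of $K_{\hat P}(\lambda)$ is $\lambda^2(1-a^2)^2-\sigma a^4$. At $\lambda=a^4/(1-a^2)^2$ it equals $a^4(\lambda-\sigma)\le0$. Hence $r(\hat P)\ge\lambda$.
\end{proof}

The proof in \cite{SHB} rests on Lemma~1.3 of that paper, which compares two weak regular splittings under the assumption $M_1^{-1}\ge M_2^{-1}$. Such a comparison is known to need a further hypothesis, for instance that one splitting is regular; see Elsner \cite{El}. Example~\ref{ex1} below displays the failure.

We next determine the optimal preconditioners. For $z\in\mathbb{R}^n$ put
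\[
g_{ik}(\lambda,z)=\sigma\sum_{j<i}a_{kj}z_j+\lambda a_{ki}z_i+\sum_{j>i}a_{kj}z_j .
\]
Row $i$ of $PA$ is row $i$ of $A$ plus the sum over $k\ne i$ of $\alpha_{ik}b_{ik}$ times row $k$. Therefore
\begin{equation}\label{rows}
\bigl(K_P(\lambda)z\bigr)_i=g_{ii}(\lambda,z)+\sum_{k\ne i}\alpha_{ik}b_{ik}\,g_{ik}(\lambda,z).
\end{equation}

\begin{theorem}\label{optimal}
Let $A$ be an M-matrix with unit diagonal.
\begin{itemize}
\item[(a)] There is an extreme optimal preconditioner, independent of $\omega$. If $A$ and $\gamma$ are rational, one can be computed in time polynomial in their bit length.
\item[(b)] $P\in\PP$ is optimal if and only if, for $\lambda=r(P)$, some nonzero $z\ge0$ satisfies
\begin{equation}\label{cert}
g_{ii}(\lambda,z)+\sum_{k\ne i}b_{ik}\max\{g_{ik}(\lambda,z),0\}\le0,\qquad i=1,\dots,n .
\end{equation}
\item[(c)] Let $A$ be irreducible and $\lambda=r(\hat P)>0$. Then $\hat P$ is optimal if and only if $\LL_{\gamma,\omega}(\hat P)$ has a Perron vector $z$ such that $g_{ik}(\lambda,z)\ge0$ whenever $b_{ik}>0$.
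\end{itemize}
\end{theorem}

\begin{proof}
We first describe a rounding step. Let $r(P)<\lambda\le1$ and $x=K_P(\lambda)^{-1}\one\gg0$. Define an extreme $P'$ by $\alpha'_{ik}=1$ if $g_{ik}(\lambda,x)>0$, and $\alpha'_{ik}=0$ otherwise. By \eqref{rows},
\begin{equation}\label{greedy}
K_{P''}(\lambda)x\le K_{P'}(\lambda)x\qquad\text{for all }P''\in\PP .
\end{equation}
Taking $P''=P$ gives $K_{P'}(\lambda)x\ge\one$. Hence
\begin{equation}\label{round}
r(P')<\lambda,\qquad K_{P'}(\lambda)^{-1}\one\le x .
\end{equation}

(a) There are finitely many extreme preconditioners. Letting $\lambda\downarrow r_*$ in \eqref{round} shows that one of them attains $r_*$.

By Lemmas~\ref{mm} and \ref{pencil}, $r_*<\lambda$ holds exactly when $K_P(\lambda)^Ty\ge\one$ for some $P\in\PP$ and $y\ge\one$. By \eqref{rows}, these inequalities are linear in the unknowns $y_i$ and $q_{ik}=y_i\alpha_{ik}$, and the constraints on $\alpha_{ik}$ become $0\le q_{ik}\le y_i$. For rational $\lambda$, linear programming \cite{Sch} therefore decides in polynomial time whether $r_*<\lambda$, and if so it returns a rational $P$ with $r(P)<\lambda$.

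For extreme $P$, the number $r(P)$ is a root of $\det K_P(\cdot)$. This is a nonzero polynomial of degree at most $n$ with rational coefficients of polynomial bit length. Distinct roots of a nonzero integer polynomial are more than $2^{-s}$ apart, where $s$ is a fixed polynomial in its degree and bit length (apply Mahler's bound \cite{Mah} to its square-free part). Using this for products of two of our polynomials, we obtain an integer $s$, polynomial in the input length, such that distinct values of $r$ at extreme preconditioners differ by more than $2^{-s}$. Now $s$ bisection steps give $\lambda\in(r_*,r_*+2^{-s}]$ and $P$ with $r(P)<\lambda$. One rounding step gives an extreme $P'$ with $r(P')<\lambda$, and thus $r(P')=r_*$.

(b) By \eqref{rows}, condition \eqref{cert} says that $K_{P''}(\lambda)z\le0$ for all $P''\in\PP$. Its sufficiency follows from Lemma~\ref{pencil}(b).

For necessity we must find such a vector for $\lambda=r_*$. Given $\lambda\in(r_*,1]$, choose among the extreme $P$ with $r(P)<\lambda$ one that minimizes $\one^TK_P(\lambda)^{-1}\one$. Call it $P_\lambda$, and put $x_\lambda=K_{P_\lambda}(\lambda)^{-1}\one$. When $P_\lambda$ is rounded, minimality forces equality in the second relation of \eqref{round}. Then \eqref{greedy} reads
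\begin{equation}\label{bell}
K_{P''}(\lambda)x_\lambda\le\one\qquad\text{for all }P''\in\PP .
\end{equation}
Suppose that $x_\lambda$ stayed bounded along a sequence $\lambda\downarrow r_*$. A subsequence would give an extreme $P$ and $x\ge0$ with $K_P(r_*)x=\one$. Since $K_P(r_*)$ is a Z-matrix, this forces $x\gg0$, and so $r(P)<r_*$, which is impossible. Hence $\|x_\lambda\|_1\to\infty$. By \eqref{bell}, any limit point $z$ of $x_\lambda/\|x_\lambda\|_1$ has the required property.

(c) For a Perron vector with the stated signs, the left side of \eqref{cert} equals $(K_{\hat P}(\lambda)z)_i=0$, so $\hat P$ is optimal.

Conversely, let $\hat P$ be optimal and take $z$ from (b). Then $H=H_{\hat P}(\lambda)$ satisfies $Hz\ge z$ and $\rho(H)=1$, and it has the same graph as $B^2$. Every arc of this graph lies on a closed walk: extend the corresponding two-step walk to a closed walk in the graph of $B$ and traverse it twice. So $H$ is permutation similar to a direct sum of irreducible matrices, and there is $y\gg0$ with $y^TH\le y^T$. Then $y^T(Hz-z)\le0$, which gives $Hz=z$. Thus $K_{\hat P}(\lambda)z=0$ and $z$ is a Perron vector. Subtracting \eqref{rows} for $\hat P$ from \eqref{cert} yields $\sum_{k\neq i}b_{ik}\max\{-g_{ik}(\lambda,z),0\}\le0$, as required.
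\end{proof}

To measure how far $\hat P$ can be from optimal, we need a lower bound for $r(P)$. We obtain it by reading \eqref{PA} as a random walk that takes one or two steps at a time.

Let $A$ be irreducible and $Bv=\mu v$ with $v\gg0$. The matrix $S$ with entries
\[
s_{ik}=\frac{b_{ik}v_k}{\mu v_i}
\]
is stochastic and irreducible. Let $\pi$ be its stationary distribution. Given $P\in\PP$, a \emph{move} is an arc of one of the following two kinds:
\begin{itemize}
\item $m=(i,k)$ from $i$ to $k$, of length $|m|=1$ and weight $b_m=(1-\alpha_{ik})b_{ik}$;
\item $m=(i,k,j)$ from $i$ to $j$, of length $|m|=2$ and weight $b_m=\alpha_{ik}b_{ik}b_{kj}$.
\end{itemize}
Moves of weight zero are discarded. A move is an \emph{ascent}, a \emph{loop} or a \emph{descent} according as $m^+>m^-$, $m^+=m^-$ or $m^+<m^-$. In these three cases we put, respectively,
\[
\kappa_m=1,\ 0,\ 1-\gamma\qquad\text{and}\qquad w_m=1/\lambda,\ 1,\ \sigma/\lambda .
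\]
By \eqref{PA}, the weights $b_mw_m$ generate $H_P(\lambda)$. The weights
\begin{equation}\label{pm}
p_m=b_m\,\mu^{-|m|}\,v_{m^+}/v_{m^-}
\end{equation}
equal $(1-\alpha_{ik})s_{ik}$ or $\alpha_{ik}s_{ik}s_{kj}$. They generate the stochastic matrix $I-(I+C')(I-S)$, where $C'=(\alpha_{ik}s_{ik})$.

Let $\nu\ge0$ be any invariant measure of this stochastic matrix, normalized by $\sum_m\nu_{m^-}p_m|m|=1$. Then $\nu^T(I+C')$ is invariant under $S$ and has total mass one. Hence
\begin{equation}\label{nu}
\nu_k+\sum_i\nu_i\alpha_{ik}s_{ik}=\pi_k,\qquad\quad \phi:=\sum_k\nu_k\in[\tfrac12,1].
\end{equation}
Finally, let $\bar\kappa=\sum_m\nu_{m^-}p_m\kappa_m$.

\begin{lemma}\label{cost}
If $A$ is irreducible and $P\in\PP$, then $\bar\kappa\,\bigl(1-r(P)\bigr)\le\log(1/\mu)$.
\end{lemma}

\begin{proof}
Let $r(P)<\lambda\le1$. Apply Lemma~\ref{entropy} to the flow $f_m=\nu_{m^-}p_m/\phi$ and the weights $b_mw_m$. By \eqref{pm}, \eqref{tele} and Lemma~\ref{pencil}(a),
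\[
0>\phi\,J(f,bw)=\log\mu+\sum_m\nu_{m^-}p_m\log w_m .
\]
Since $\sigma\ge\lambda^\gamma$, we have $\log w_m\ge\kappa_m\log(1/\lambda)\ge\kappa_m(1-\lambda)$. Let $\lambda\downarrow r(P)$.
\end{proof}

The next theorem is our replacement for the comparison in \cite{SHB}. Its second part covers every symmetric M-matrix after scaling to unit diagonal.

\begin{theorem}\label{compare}
Let $A$ be an M-matrix with unit diagonal and let $P\in\PP$. Then
\begin{equation}\label{gen}
1-\varrho(\hat P)\ge(1-\gamma)(1-\delta)\bigl(1-\varrho(P)\bigr).
\end{equation}
If $WA$ is symmetric for some diagonal matrix $W$ with positive diagonal, then also
\begin{equation}\label{sym}
1-\varrho(\hat P)\ge\frac{1-\delta}{12}\,\bigl(1-\varrho(P)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
For $\mu^2<\lambda\le1$, the Z-matrix $K_{\hat P}(\lambda)$ is entrywise at least the M-matrix $\lambda I-B^2$, so it is an M-matrix. Hence
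\begin{equation}\label{hat}
1-r(\hat P)\ge1-\mu^2 .
\end{equation}
This proves \eqref{gen} if $(1-\gamma)(1-\delta)\le1-\mu^2$. Otherwise define $\lambda\in(0,1)$ by $(1-\gamma)(1-\delta)(1-\lambda)=1-\mu^2$. For a Perron vector $v$ of $B$ we have
\[
0\le PAv=(1-\mu)(I+C)v\le(1-\mu^2)v .
\]
Together with $D_P\ge(1-\delta)I$ and the identity
\[
K_P(\lambda)=\sigma PA-(1-\gamma)(1-\lambda)D_P-(1-\sigma)U_P ,
\]
this gives $K_P(\lambda)v\le0$. So $r(P)\ge\lambda$, and \eqref{gen} follows from \eqref{hat}.

We turn to \eqref{sym}. By continuity we may assume that $A$ is irreducible, since a small positive multiple of $W^{-1}(\one\one^T-I)$ can be added to $B$. The numbers $W_{ii}v_i^2s_{ik}$ are symmetric in $i$ and $k$, so $S$ is reversible. It suffices to prove
\begin{equation}\label{eleven}
(\mu^2-\delta)\bigl(1-r(P)\bigr)\le11(1-\mu^2).
\end{equation}
Indeed, adding $(1-\mu^2)(1-r(P))\le1-\mu^2$ and using \eqref{hat} then gives \eqref{sym}.

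We may assume $\delta<\mu^2$. Put $\varepsilon=1-\delta/\mu^2\in(0,1)$ and
\[
u=\sum_{m\ \mathrm{ascent}}\nu_{m^-}p_m\le\bar\kappa .
\]
We shall show that $u\ge\varepsilon/22$. Lemma~\ref{cost} then gives
\[
\varepsilon\bigl(1-r(P)\bigr)\le11\log(\mu^{-2})\le11(1-\mu^2)/\mu^2,
\]
which is \eqref{eleven}. The idea is to cut one random path into moves twice, once in each direction of time.

Let $X_0,\dots,X_T$ be the stationary Markov chain with transition matrix $S$. Using independent coins, put \emph{forward marks} on the times as follows. Time $0$ is marked with probability $\nu_{X_0}/\pi_{X_0}$. If $t$ is marked, then $t+1$ is left unmarked with probability $\alpha_{X_tX_{t+1}}$. If $t$ is unmarked, then $t+1$ is marked. By \eqref{nu} and induction,
\[
\Pr(X_t=k,\ t\text{ is marked})=\nu_k .
\]
The pieces of the path between successive marks are the \emph{forward moves}. Given the history up to a marked time $t\le T-2$, the next forward move has the distribution $(p_m)_{m^-=X_t}$. If $X_t=i$, it is a loop with probability
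\[
\sum_k\alpha_{ik}s_{ik}s_{ki}\le\delta/\mu^2=1-\varepsilon .
\]
The expected number of forward ascents is at most $Tu$.

By reversibility, $X_T,\dots,X_0$ has the same law as $X_0,\dots,X_T$. Apply the same construction to this reversed path with fresh coins. This gives \emph{backward marks} and \emph{backward moves}, each read in the direction of decreasing time. The expected number of backward ascents is also at most $Tu$.

Apart from the coins, the forward mark at $t$ depends only on $X_0,\dots,X_t$, and the backward mark only on $X_t,\dots,X_T$. By the Markov property, the two marks are independent given $X_t$. By the Cauchy--Schwarz inequality, $t$ carries both marks with probability
\[
\sum_k\nu_k^2/\pi_k\ge\phi^2 .
\]
Let $q=\lfloor2/\varepsilon\rfloor$. From $q\ge(2-\varepsilon)/\varepsilon$ and $-\log(1-\varepsilon)\ge2\varepsilon/(2-\varepsilon)$ we get
\[
(1-\varepsilon)^q\le\exp(-2)<3/22 .
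\]
Call a time $t\le T-2q$ \emph{good} if it carries both marks and the next $q$ forward moves are not all loops. Each such time is good with probability at least
\[
\phi^2-\phi(1-\varepsilon)^q\ge\frac12\Bigl(\frac12-\frac3{22}\Bigr)=\frac2{11}.
\]

Let $t_0<\dots<t_q$ be good times. The interval $[t_0,t_q]$ is divided into at least $q$ forward moves, so one of them is not a loop. If none is an ascent, then $X_{t_q}<X_{t_0}$. The interval is also divided into backward moves, which lead from $X_{t_q}$ to $X_{t_0}$, so in that case one of these is an ascent. Consequently, if there are $\Gamma$ good times, there are at least $\lfloor(\Gamma-1)/q\rfloor\ge\Gamma/q-1$ ascents in the two directions together. Taking expectations,
\[
2Tu\ge\frac{2(T-2q+1)}{11q}-1 .
\]
Letting $T\to\infty$ gives $u\ge1/(11q)\ge\varepsilon/22$.
\end{proof}

Neither bound can be improved by more than an absolute constant, even if \eqref{old} is imposed.

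\begin{theorem}\label{sharp}
Fix $\gamma$, $\omega$ and the value of $\delta\in[0,1)$, and take $P=I+L$.
\begin{itemize}
\item[(a)] The factor in \eqref{gen} cannot be replaced by any number larger than
\[
\frac{(1-\gamma)(1-\delta)}{1-\gamma\delta/2}.
\]
Thus it is best possible when $\gamma\in\{0,1\}$ or $\delta=0$, and it is always within a factor $2$ of the best possible.
\item[(b)] For $\delta>0$, the factor in \eqref{sym} cannot be replaced by any number larger than $4(1-\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\ell\ge3$ and $0<\eta<1-\delta$. Take $\ell^2$ red vertices, numbered in consecutive groups $R_1,\dots,R_\ell$ of size $\ell$. They are followed by $\ell$ black vertices in the order $c_\ell,\dots,c_1$. The nonzero entries of $B$ are among
\[
b_{i,c_k}=1,\quad b_{c_k,i}=\delta/\ell\quad(i\in R_k),\qquad\quad b_{c_k,i}=\eta/\ell\quad(i\in R_{k+1}),
\]
where $R_{\ell+1}=R_1$. Then $B$ is irreducible and $\mu^2=\delta+\eta<1$, with $v=1$ on the red and $v=\mu$ on the black vertices. The largest diagonal entry of $B^2$ is $\delta$.

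As in Theorem~\ref{counter}, $K_{I+L}(\lambda)$ is block triangular with red block $\lambda I$. Its black block has diagonal entries $\lambda(1-\delta)$. The off-diagonal entries of that block form one cycle, with $\ell-1$ entries $-\sigma\eta$ and one entry $-\eta$. So $K_{I+L}(\lambda)$ is an M-matrix when $\lambda^\ell(1-\delta)^\ell>\sigma^{\ell-1}\eta^\ell$. This holds for large $\ell$ whenever $\lambda(1-\delta)>\sigma\eta$. Hence
\[
\liminf_{\ell\to\infty}\bigl(1-r(I+L)\bigr)\ge\frac{1-\mu^2}{1-\delta-\gamma\eta}.
\]

For $\hat P$, the moves between red vertices generate the red block of $B^2/\mu^2$, which is doubly stochastic. We may therefore take $\nu$ uniform on the red vertices, with total mass $1/2$. With probability $\delta/\mu^2$ a move stays in its group, and it is then an ascent or a descent with probability $(\ell-1)/(2\ell)$ each. Otherwise it is an ascent, unless it starts in $R_\ell$. Thus $2\bar\kappa\to1-\gamma\delta/(2\mu^2)$, and Lemma~\ref{cost} gives
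\[
\limsup_{\ell\to\infty}\bigl(1-r(\hat P)\bigr)\le\frac{\log(\mu^{-2})}{1-\gamma\delta/(2\mu^2)} .
\]
Divide the two estimates and let $\eta\uparrow1-\delta$.

(b) Take \eqref{three} with $2a^2=\delta$. Then $1-r(I+L)=1$, while
\[
1-r(\hat P)\le1-\frac{\delta^2}{(2-\delta)^2}=\frac{4(1-\delta)}{(2-\delta)^2}\le4(1-\delta).\qedhere
\]
\end{proof}

For difference schemes the optimum can be found asymptotically in closed form. Let $E=-E$ be a finite nonempty subset of $\mathbb{Z}^d\setminus\{0\}$, and let $\beta_e=\beta_{-e}>0$ $(e\in E)$ have sum one. Let $\prec$ be the lexicographic order on $\mathbb{Z}^d$, with the last coordinate most significant.

\begin{definition}
A \emph{grid sequence with stencil $\beta$} is a sequence of irreducible M-matrices $A=I-B$, each indexed by a finite set $\Omega\subset\mathbb{Z}^d$ in the order $\prec$, such that $b_{xy}=0$ unless $y-x\in E$, and such that along the sequence
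\[
\mu\to1,\qquad\max\bigl\{|b_{x,x+e}-\beta_e|:\ e\in E,\ \ x,x+e\in\Omega\bigr\}\to0 .
\]
Preconditioners $P$ for these matrices are \emph{asymptotically optimal} if $(1-\varrho(P))/(1-\varrho_*)\to1$.
\end{definition}

No assumption is made on the shape of $\Omega$, and $A$ need not be symmetric. Put $\kappa(e)=1,\,0,\,1-\gamma$ for $e\succ0$, $e=0$, $e\prec0$, respectively. For $a\in[0,1]^E$ define
\begin{gather*}
R(a)=1+\sum_ea_e\beta_e,\\
Q(a)=\sum_e\beta_e\Bigl[(1-a_e)\kappa(e)+a_e\sum_{e'}\beta_{e'}\kappa(e+e')\Bigr],
\end{gather*}
and $\Phi(a)=R(a)/Q(a)$. Here $Q(a)\ge\min_e\beta_e^2>0$, as any term with $e\succ0$ shows. Let $P_a\in\PP$ be given by $\alpha_{x,x+e}=a_e$.

\begin{theorem}\label{grid}
Along every grid sequence with stencil $\beta$, and for every $a\in[0,1]^E$,
\begin{equation}\label{limits}
\frac{1-\varrho(P_a)}{\omega(1-\mu)}\to\Phi(a),\qquad\quad\frac{1-\varrho_*}{\omega(1-\mu)}\to\max_{[0,1]^E}\Phi .
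\end{equation}
Moreover, $\hat P$ is asymptotically optimal if and only if
\begin{equation}\label{thr}
\gamma\sum_{e'\succ e}\beta_{e'}-(1-\gamma)\beta_e\le\frac{2-\gamma}{4}\Bigl(1-\sum_{e'}\beta_{e'}^2\Bigr)\qquad\text{for all }e\in E,\ e\succ0 .
\end{equation}
This holds for every stencil $\beta$ when $\gamma\le2/5$.
\end{theorem}

\begin{proof}
We first bound $1-r(P)$ from above, uniformly on $\PP$. Put $s_x(e)=s_{x,x+e}$, with $s_x(e)=0$ if $x+e\notin\Omega$. By the definition of $S$ and the invariance of $\pi$,
\[
\sum_x\pi_x\sum_es_x(e)\log\frac{s_x(e)}{b_{x,x+e}}=\log\frac1\mu\to0 .
\]
Replacing $b_{x,x+e}$ by $\beta_e$ changes the left side by $o(1)$. Lemma~\ref{pinsker} and the Cauchy--Schwarz inequality give
\[
\Delta:=\sum_x\pi_x\|s_x-\beta\|_1\to0 .
\]
Let $P\in\PP$. Give $\alpha_{x,x+e}$ any value in $[0,1]$ when $x+e\notin\Omega$, choosing $a_e$ if $P=P_a$. Put $\bar a_e=\phi^{-1}\sum_x\nu_x\alpha_{x,x+e}$. By definition,
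\[
\bar\kappa=\sum_x\nu_x\sum_es_x(e)\Bigl[(1-\alpha_{x,x+e})\kappa(e)+\alpha_{x,x+e}\sum_{e'}s_{x+e}(e')\kappa(e+e')\Bigr],
\]
where terms with $s_x(e)=0$ vanish. Since $\nu\le\pi$ by \eqref{nu}, replacing $s_{x+e}$ by $\beta$ changes this sum by at most
\[
\sum_x\pi_x\sum_es_x(e)\|s_{x+e}-\beta\|_1=\Delta .
\]
Replacing $s_x$ by $\beta$ afterwards changes it by at most $\Delta$ again. Hence $|\bar\kappa-\phi Q(\bar a)|\le2\Delta$. In the same way, summing \eqref{nu} over $k$ gives $|1-\phi R(\bar a)|\le\Delta$. As $\phi\ge1/2$ and $Q$ is bounded away from zero, Lemma~\ref{cost} yields
\begin{equation}\label{upper}
1-r(P)\le\bigl(\Phi(\bar a)+o(1)\bigr)(1-\mu)\qquad\text{uniformly in }P\in\PP .
\end{equation}
For $P=P_a$ we have $\bar a=a$.

We now prove the reverse inequality for $P_a$. Put $\lambda=r(P_a)$, which tends to $1$ by \eqref{upper}. By Lemmas~\ref{pencil}(c) and \ref{entropy}, there is a flow $f$ on the moves with $J(f,bw)=0$. Since $\log w_m=(\kappa_m+o(1))(1-\lambda)$ uniformly in $m$, this means
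\begin{equation}\label{Jb}
-J(f,b)=\sum_mf_m\log w_m=\Bigl(\sum_mf_m\kappa_m+o(1)\Bigr)(1-\lambda).
\end{equation}
A move is determined by its starting point and its \emph{type}, which is its list of steps, $\theta=(e)$ or $\theta=(e,e')$. The numbers
\[
\tilde\beta_{(e)}=(1-a_e)\beta_e,\qquad\tilde\beta_{(e,e')}=a_e\beta_e\beta_{e'}
\]
form a probability vector. Only types with $\tilde\beta_\theta>0$ occur, and $b_m=\tilde\beta_\theta(1+o(1))$ uniformly over the moves of type $\theta$. For $f(x)>0$, let $f_x$ be the conditional distribution of the type, under $f$, given the starting point $x$. By \eqref{Jb},
\[
\sum_xf(x)\sum_\theta f_x(\theta)\log\frac{f_x(\theta)}{\tilde\beta_\theta}=-J(f,b)+o(1)\to0 .
\]
By Lemma~\ref{pinsker}, the total mass that $f$ gives to type $\theta$ tends to $\tilde\beta_\theta$. Therefore
\[
\sum_mf_m\kappa_m\to Q(a),\qquad\sum_mf_m|m|\to R(a).
\]
The weights $p_m$ generate a stochastic matrix, so Lemma~\ref{entropy}, \eqref{pm} and \eqref{tele} give
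\[
0\ge J(f,p)=J(f,b)+\log(1/\mu)\sum_mf_m|m| .
\]
With \eqref{Jb} we obtain $(Q(a)+o(1))(1-\lambda)\ge(R(a)+o(1))(1-\mu)$. Together with \eqref{upper}, this proves both limits in \eqref{limits}.

It remains to maximize $\Phi$. A point $a^\circ$ is a maximizer exactly when the affine function $Q-R/\Phi(a^\circ)$, which vanishes at $a^\circ$, is nonnegative on the cube. The coefficient of $a_e$ in this function is
\begin{equation}\label{coef}
\beta_e\Bigl(\tau_e-\frac1{\Phi(a^\circ)}\Bigr),\qquad\text{where}\quad\tau_e=\sum_{e'}\beta_{e'}\kappa(e+e')-\kappa(e).
\end{equation}
So $\one$ is a maximizer exactly when $\tau_e\le1/\Phi(\one)$ for all $e\in E$. By the symmetry of $\beta$, the number $1/\Phi(\one)$ is the right side of \eqref{thr}. For $e\succ0$ we have $\tau_e\le0$, while $\tau_{-e}$ is the left side of \eqref{thr}. This proves the criterion. Finally, the left side of \eqref{thr} is at most $\gamma/2$, and the right side is at least $(2-\gamma)/8$ because all $\beta_e\le1/2$. Hence \eqref{thr} holds for $\gamma\le2/5$.
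\end{proof}

\begin{corollary}\label{five}
Consider a grid sequence with the five-point stencil $E=\{(\pm1,0),(0,\pm1)\}$, $\beta_e=1/4$. Let $P^\circ$ be obtained from $\hat P$ by deleting the entries in the positions $(x,x-(1,0))$. Then
\[
\frac{1-\varrho(\hat P)}{\omega(1-\mu)}\to\frac{16}{6-3\gamma},\qquad\quad\frac{1-\varrho(P^\circ)}{\omega(1-\mu)}\to\frac{28}{13-8\gamma}.
\]
The preconditioner $\hat P$ is asymptotically optimal if and only if $\gamma\le10/11$, and $P^\circ$ is asymptotically optimal if and only if $\gamma\ge10/11$.
\end{corollary}

\begin{proof}
Label the directions $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$ by $\mathrm E,\mathrm N,\mathrm W,\mathrm S$. Then
\[
4\tau_{\mathrm E}=-(1+\gamma),\quad4\tau_{\mathrm N}=-1,\quad4\tau_{\mathrm W}=2\gamma-1,\quad4\tau_{\mathrm S}=-(1-\gamma),
\]
and
\begin{equation}\label{phi5}
\Phi(a)=\frac{4(4+a_{\mathrm E}+a_{\mathrm N}+a_{\mathrm W}+a_{\mathrm S})}{8(2-\gamma)-(1+\gamma)a_{\mathrm E}-a_{\mathrm N}+(2\gamma-1)a_{\mathrm W}-(1-\gamma)a_{\mathrm S}} .
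\end{equation}
This gives the two limits. By \eqref{coef}, every maximizer has $a_{\mathrm E}=a_{\mathrm N}=a_{\mathrm S}=1$. Since $\Phi$ is monotone in $a_{\mathrm W}$, its maximum is the larger of the two limits. Their difference has the sign of $28(6-3\gamma)-16(13-8\gamma)=44\gamma-40$.
\end{proof}

\section{Numerical examples}

The first example is in exact arithmetic. The second uses only the spectral radii published in \cite{SHB}.

\begin{example}\label{ex1}
Take \eqref{three} with $a=1/2$. This is the one-dimensional Poisson matrix on three points in red--black order. For $\gamma=\omega=1$,
\[
\LL_{1,1}(\hat P)=\begin{pmatrix}0&1/3&0\\0&1/9&0\\0&0&0\end{pmatrix},\qquad
\LL_{1,1}(I+L)=\begin{pmatrix}0&0&1/2\\0&0&1/2\\0&0&0\end{pmatrix},
\]
with spectral radii $1/9$ and $0$. These are the iteration matrices of two weak regular splittings $A=M_1-N_1=M_2-N_2$ with
\[
M_1^{-1}=\begin{pmatrix}4/3&0&2/3\\4/9&4/3&8/9\\1&1&2\end{pmatrix}\ \ge\
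\begin{pmatrix}1&0&0\\0&1&0\\1&1&2\end{pmatrix}=M_2^{-1}.
\]
So the example contradicts both Lemma~1.3 and Theorem~2.3 of \cite{SHB}. Theorem~\ref{optimal}(c) detects that $\hat P$ is not optimal: the Perron vector is $z=(3,1,0)^T$ up to scaling, and $g_{13}(1/9,z)=-2/3$.
\end{example}

\begin{example}
The two test problems of \cite{SHB} are centered five-point discretizations of
\[
-(u_{xx}+u_{yy})+c_1(x,y)u_x+c_2(x,y)u_y=f
\]
on the unit square, with bounded $c_1,c_2$, Dirichlet conditions and $N\times N$ interior nodes. For large $N$ the matrix $B$ is nonnegative and irreducible, and its nonzero entries are $1/4+O(1/N)$. Its row sums are at most one, and are smaller next to the boundary. Comparison with the Poisson matrix gives
\[
\bigl(1-O(1/N)\bigr)\cos\frac{\pi}{N+1}\le\mu<1 .
\]
Both problems therefore give grid sequences, and Theorem~\ref{grid} implies
\[
\log\varrho(P_a)/\log\varrho(I)\to\Phi(a)/\Phi(0).
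\]
Table~1 compares these limits, computed from \eqref{phi5}, with the ratios obtained from Tables~1 and~3 of \cite{SHB}. Here $U_1$ is the first superdiagonal of $U$. The agreement is within about one percent already for $N=10$.

\begin{table}[ht]
\caption{The ratio $\log\varrho(P)/\log\varrho(I)$ for $(\gamma,\omega)=(0.8,1)$.}
\begin{center}
\begin{tabular}{lcccc}\hline
$P$ & $I+\frac12L$ & $I+\frac12(L+U)$ & $I+U_1$ & $\hat P$\\\hline
\cite[Example 1]{SHB}, $N=10$ & 1.23 & 1.70 & 1.53 & 2.66\\
\cite[Example 2]{SHB}, $N=10$ & 1.23 & 1.71 & 1.53 & 2.67\\
Limit as $N\to\infty$ & 1.22 & 1.71 & 1.54 & 2.67\\\hline
\end{tabular}
\end{center}
\end{table}

The experiments in \cite{SHB} use $\gamma=0.7$ and $\gamma=0.8$. Both values are below $10/11$, which accords with $\hat P$ being the winner there. For the Gauss--Seidel method, Corollary~\ref{five} gives
\[
\frac{1-\varrho(P^\circ)}{1-\varrho(\hat P)}\to\frac{21}{20}.
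\]
Thus, on fine grids, deleting the first subdiagonal of $\hat P$ makes the preconditioner sparser and the iteration faster.
\end{example}

\section{Conclusion and future work}

For M-matrices and $0\le\gamma\le1$, $0<\omega\le1$, the preconditioner $I+L+U$ need not be optimal in the class \eqref{class}, even among the members that satisfy \eqref{old}. An optimal member is obtained by deleting suitable entries of $I+L+U$, and for rational data these entries can be found in polynomial time. We have determined the worst loss from using $I+L+U$ up to absolute constants, in terms of $\gamma$ and $\delta$ in general and of $\delta$ alone for symmetric matrices. For grid sequences we have determined the limit of this loss exactly.

We do not know the best constant in \eqref{sym}, nor the best factor in \eqref{gen} when $0<\gamma<1$ and $\delta>0$. It would also be of interest to treat $\gamma>1$, where the iteration matrices need not be nonnegative, and repeated preconditioning, where the rows can no longer be chosen independently.

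\end{document}
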